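# A DIRECT PROOF OF KAWASAKI'S FORMULA FOR THE UPPER SECOND-ORDER DIRECTIONAL DERIVATIVE OF A MAX-TYPE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S(x)=\max_{t\in T}f(x(t),t)$, where $T$ is a compact metric space, $x:T\to R^n$ is continuous, and $f$, $f_x$, $f_{xx}$ are continuous. We give a short, self-contained proof of Kawasaki's formula for the upper second-order directional derivative of $S$, including the case where the derivative is $+\infty$. The proof uses Taylor's theorem, one convergent sequence of maximizers, and completion of a square. The description of a second-order tangent set, on which the original proof rests, follows as a corollary.

## 1. Introduction

The subject of this paper is the max-type function

$$S(x):=\max_{t\in T}f(x(t),t),\qquad x\in C(T)^n. \tag{1.1}$$

Here $T$ is a nonempty compact metric space, $f$ is continuous on $R^n\times T$, and $C(T)^n$ carries the uniform norm. The results apply unchanged to the restriction of $S$ to a subspace. The single inequality $S(x)\le0$ expresses the state constraint $f(x(t),t)\le 0$ for all $t\in T$. The basic example is $f(x,t)=a(t)-x$ with $a\in C(T)$, which gives the one-sided constraint

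$$x(t)\ge a(t)\quad\text{for all } t\in T. \tag{1.2}$$

For continuous $f_x$ and $f_{xx}$, Kawasaki (1997, Theorem 3.1) expressed the upper second-order directional derivative of $S$ through $f_{xx}$ and an envelope term $E(t)$. Our aim is to prove that theorem directly, under the same assumptions.

The original proof translates an upper bound on the derivative into membership of a second-order tangent set $K(u,v)$ to the cone of nonnegative functions. It then quotes from Kawasaki (1988b) the identity

$$K(u,v)=\{w\in C(T)\ ;\ w\ge E\}, \tag{1.3}$$

which contains the main difficulty. For the origin of the envelope term see also Kawasaki (1988a), and for related second-order theory see Ioffe (1991) and Páles and Zeidan (1994). Cominetti and Penot (1997) describe such tangent sets by variational limits; see also Bonnans and Shapiro (2000). Reaching the formula by that route takes three steps: describe the tangent set by an epi-limit, evaluate the epi-limit, and translate back to $S$.

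The proof below needs no tangent set, epi-limit, or semicontinuity property of $E$. It rests on two observations.

1. The proof of the first-order formula already shows that maximizers accumulate only at points where $E\ge0$.
2. If the limit of the second-order quotient along such maximizers exceeds the Hessian term, then the maximizers themselves form one of the sequences in the definition of $E$.

The tools are not new. Following a sequence of maximizers is the classical argument for the theorem of Danskin (1967), and Kawasaki (1997) uses it at first order. The functions $u$, $v$ and the vertex value $v^2/4u$ are Kawasaki's. Moving the index and the step size together is also the idea behind epi-limits. What is offered here is the short arrangement of these tools. The methods of the cited works other than Kawasaki (1997) are described from recollection, without a line-by-line comparison, and no result from any cited work is used in the proofs.

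Section 2 treats the first order and Section 3 the second order. For completeness, Section 4 recovers Kawasaki's theorem on the envelope formed by (1.2) when $T$ is connected.

## 2. Continuity and first-order directional derivative

Write $f_x$ for the gradient of $f$ in $x$, as a row vector, and $f_{xx}$ for its Hessian in $x$. Put $T(x):=\{t\in T\ ;\ f(x(t),t)=S(x)\}$, a nonempty compact set.

**THEOREM 2.1.** *The function $S$ is continuous.*

PROOF. If $x_k\to x$ uniformly, then $|S(x_k)-S(x)|\le\max_t|f(x_k(t),t)-f(x(t),t)|\to0$, because $f$ is uniformly continuous on compact sets. ∎

From now on, let $f_x$ be continuous on $R^n\times T$ and fix $x,y\in C(T)^n$. Define

$$m:=\max_{t\in T(x)}f_x(x(t),t)y(t),$$

$$u(t):=S(x)-f(x(t),t),\qquad v(t):=m-f_x(x(t),t)y(t), \tag{2.1}$$

and $T_1:=\{t\in T\ ;\ u(t)=v(t)=0\}$. The functions $u$ and $v$ are continuous, and by definition

$$u\ge0,\qquad v(t)\ge0\ \text{ whenever }u(t)=0,\qquad T_1\ne\emptyset. \tag{2.2}$$

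Finally, put

$$R_\varepsilon(t):=f(x(t)+\varepsilon y(t),t)-S(x)-\varepsilon m,$$

$$r(\varepsilon):=\max_{t\in T}R_\varepsilon(t)=S(x+\varepsilon y)-S(x)-\varepsilon m.$$

**THEOREM 2.2.** *Suppose that $f_x$ is continuous on $R^n\times T$.*

(i) *The directional derivative $S'(x;y)$ exists and equals $m$.*

(ii) *If $\varepsilon_k\to+0$, $t_k$ maximizes $R_{\varepsilon_k}$, and $t_k\to\bar t$, then $\bar t\in T_1$.*

PROOF. Since $f_x$ is uniformly continuous on compact sets, the mean value theorem gives $R_\varepsilon=-u-\varepsilon v+o(\varepsilon)$ uniformly on $T$. Take sequences as in (ii). Comparing $t_k$ with a fixed point of $T_1$ gives the first inequality in

$$o(1)\le\frac{r(\varepsilon_k)}{\varepsilon_k}=-\frac{u(t_k)}{\varepsilon_k}-v(t_k)+o(1)\le-v(\bar t)+o(1). \tag{2.3}$$

As $v$ is bounded, that inequality yields $u(t_k)=O(\varepsilon_k)$. Hence $u(\bar t)=0$, and $v(\bar t)\ge0$ by (2.2). The two ends of (2.3) now force $v(\bar t)=0$ and $r(\varepsilon_k)/\varepsilon_k\to0$. This proves (ii). By compactness, every sequence $\varepsilon_k\to+0$ has a subsequence along which maximizers converge. Thus $r(\varepsilon)/\varepsilon\to0$, which is (i). ∎

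## 3. Upper second-order directional derivative

The quantity to be computed is

$$\overline S''(x;y):=\limsup_{\varepsilon\to+0}\frac{S(x+\varepsilon y)-S(x)-\varepsilon S'(x;y)}{\varepsilon^2}=\limsup_{\varepsilon\to+0}\frac{r(\varepsilon)}{\varepsilon^2}. \tag{3.1}$$

Call a sequence $\{t_k\}$ in $T$ *admissible at $t$* if

$$t_k\to t,\qquad u(t_k)>0,\qquad -\frac{v(t_k)}{u(t_k)}\to+\infty, \tag{3.2}$$

and let $T_0$ be the set of points at which an admissible sequence exists. Kawasaki's envelope term is

$$E(t):=\begin{cases}\displaystyle\sup\Big\{\limsup_{k\to\infty}\frac{v(t_k)^2}{4u(t_k)}\ ;\ \{t_k\}\text{ is admissible at }t\Big\}&\text{if }t\in T_0,\\[2mm] 0&\text{if }t\in T_1\setminus T_0,\\ -\infty&\text{otherwise.}\end{cases} \tag{3.3}$$

In particular, $E\ge0$ on $T_1$.

Kawasaki writes the supremum in (3.3) as a maximum, and it is indeed attained. Take real numbers $c_k<E(t)$ tending to $E(t)$. For each $k$, some admissible sequence has a term $s_k$ within $1/k$ of $t$ at which $-v/u>k$ and $v^2/4u>c_k$. The sequence $\{s_k\}$ is admissible and attains $E(t)$.

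**THEOREM 3.1** (Kawasaki). *Suppose that $f$, $f_x$ and $f_{xx}$ are continuous on $R^n\times T$. For all $x,y\in C(T)^n$,*

$$\overline S''(x;y)=\max\Big\{\frac12y(t)^Tf_{xx}(x(t),t)y(t)+E(t)\ ;\ t\in T(x;y)\Big\}, \tag{3.4}$$

*where $T(x;y):=\{t\in T\ ;\ f_x(x(t),t)y(t)=S'(x;y)\}$. The maximum is attained at a point of $T_1$, and its value may be $+\infty$.*

PROOF. Write $L:=\overline S''(x;y)$ and $q(t):=\frac12y(t)^Tf_{xx}(x(t),t)y(t)$. Since $f_{xx}$ is uniformly continuous on compact sets, Taylor's theorem gives, uniformly on $T$,

$$\frac{R_\varepsilon}{\varepsilon^2}=q+g_\varepsilon+o(1),\qquad\text{where}\quad g_\varepsilon:=-\frac u{\varepsilon^2}-\frac v\varepsilon. \tag{3.5}$$

At points where $u>0$, completing the square gives

$$g_\varepsilon=\frac{v^2}{4u}-u\Big(\frac1\varepsilon+\frac v{2u}\Big)^2. \tag{3.6}$$

*Lower bound.* Since $r(\varepsilon)\ge R_\varepsilon$, (3.5) shows that

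$$L\ge q(t)+\limsup_{k\to\infty}g_{\varepsilon_k}(t_k)\qquad\text{whenever }t_k\to t,\ \varepsilon_k\to+0.$$

If $t\in T_1\setminus T_0$, take $t_k=t$, so that $g_{\varepsilon_k}(t_k)=0$. If $t\in T_0$, take any admissible sequence and $\varepsilon_k=-2u(t_k)/v(t_k)$ for large $k$. Then $\varepsilon_k\to+0$ by (3.2), and the square in (3.6) vanishes. At all other points $E=-\infty$. Hence $L\ge q(t)+E(t)$ for every $t\in T$.

*Upper bound.* Choose $\varepsilon_k\to+0$ with $r(\varepsilon_k)/\varepsilon_k^2\to L$, and let $t_k$ maximize $R_{\varepsilon_k}$. Pass to a subsequence with $t_k\to\bar t$. Theorem 2.2 gives $\bar t\in T_1\subset T(x;y)$, and (3.5) gives

$$g_{\varepsilon_k}(t_k)\to\gamma:=L-q(\bar t).$$

It remains to show that $\gamma\le E(\bar t)$. As $E(\bar t)\ge0$, we may suppose $0<\gamma\le+\infty$. After dropping finitely many terms we have $g_{\varepsilon_k}(t_k)>0$, that is,

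$$-v(t_k)>\frac{u(t_k)}{\varepsilon_k}\ge0.$$

So $v(t_k)<0$, and (2.2) forces $u(t_k)>0$. Dividing by $u(t_k)$ gives $-v(t_k)/u(t_k)>1/\varepsilon_k\to+\infty$. Thus $\{t_k\}$ is admissible at $\bar t$, and (3.6) yields

$$\gamma\le\limsup_{k\to\infty}\frac{v(t_k)^2}{4u(t_k)}\le E(\bar t).\qquad ∎$$

Taking $f(x,t)=a(t)-x$, or taking $x$ and $y$ constant, gives the two special cases stated in Kawasaki (1997). The second goes back to Kawasaki (1988b).

**COROLLARY 3.2.** *For the one-sided constraint (1.2) and any $x,y\in C(T)$,*

$$S'(x;y)=-\min_{t\in T(x)}y(t),\qquad \overline S''(x;y)=\max_{t\in T(x;y)}E(t),$$

*where $E$ is formed from $u=S(x)+x-a$ and $v=S'(x;y)+y$.*

**COROLLARY 3.3.** *Let $f$ be as in Theorem 3.1, and put $S_0(x):=\max_{t\in T}f(x,t)$ for $x\in R^n$. For all $x,y\in R^n$,*

$$\overline S_0''(x;y)=\max\Big\{\frac12y^Tf_{xx}(x,t)y+E(t)\ ;\ t\in T(x;y)\Big\},$$

*where $E$ is formed from $u=S_0(x)-f(x,\cdot)$ and $v=S_0'(x;y)-f_x(x,\cdot)y$.*

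The identity (1.3) also follows. Let $C_+(T)$ be the cone of nonnegative continuous functions. The set $K(u,v)$ consists of those $w\in C(T)$ for which the uniform distance

$$d(\theta):=\operatorname{dist}\big(\theta^2u+\theta v+w,\ C_+(T)\big)$$

tends to $0$ as $\theta\to+\infty$.

**COROLLARY 3.4.** *Let $u,v,w\in C(T)$, with $u\ge0$ and with $v\ge0$ on the zero set of $u$. Define $E$ from $u,v$ by (3.3). Then*

$$\limsup_{\theta\to+\infty}d(\theta)=\max\Big\{0,\ \sup_{t\in T}\big(E(t)-w(t)\big)\Big\}.$$

*In particular, $w\in K(u,v)$ if and only if $w\ge E$.*

PROOF. Adjoin to $T$ an isolated point at which $u=v=w=0$. This leaves $d$ and the old values of $E$ unchanged, and $E=0$ at the new point. Take $f(\xi,t)=-u(t)-\xi v(t)-\xi^2w(t)$, $x\equiv0$ and $y\equiv1$. Then $S(x)=m=0$, so (2.1) returns the given $u$ and $v$. Moreover $q=-w$ and $\theta^2r(1/\theta)=d(\theta)$. The proof of Theorem 3.1 shows that $\overline S''(x;y)$ is the maximum of $q+E$ over the whole index set, which is the assertion. ∎

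## 4. Envelope

For the constraint (1.2) we have $f_{xx}=0$, so a nonzero second-order derivative comes entirely from $E$. We say that the constraint *forms an envelope* at $x$ in the direction $y$ if $\overline S''(x;y)>0$.

**EXAMPLE 4.1.** Let $T=[0,1]$, $a\equiv0$, $x(t)=t^2$ and $y(t)=-2t^\alpha$ with $0<\alpha<2$. Then $u=t^2$, $v=-2t^\alpha$ and $T(x;y)=\{0\}$. Every positive sequence tending to $0$ is admissible, and $v^2/4u=t^{2\alpha-2}$. By Corollary 3.2, $\overline S''(x;y)$ equals $+\infty$, $1$ or $0$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

The case $\alpha=1$ is the model for the last theorem. The direction and the argument are those of Kawasaki (1997, Theorem 4.2), where the feasibility of $x$ is assumed implicitly.

**THEOREM 4.2.** *Let $T$ be a connected compact metric space and let $a,x\in C(T)$. The constraint (1.2) forms an envelope at $x$ in some direction if and only if $x-a$ is not constant. In particular, it does so if $x\ge a$ and neither $x\equiv a$ nor $x>a$ everywhere.*

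PROOF. If $x-a$ is constant, then $S(x+\varepsilon y)=S(x)-\varepsilon\min_Ty$ for $\varepsilon\ge0$, so $\overline S''(x;y)=0$ for every $y$. Otherwise $u=S(x)+x-a$ has minimum $0$ and is not identically zero. By connectedness, the range of $\sqrt u$ is an interval $[0,b]$ with $b>0$. For $y:=-2\sqrt u$ and $0\le\varepsilon\le b$,

$$S(x+\varepsilon y)=S(x)+\varepsilon^2-\min_{t\in T}\big(\sqrt{u(t)}-\varepsilon\big)^2=S(x)+\varepsilon^2.$$

Hence $\overline S''(x;y)=1$. ∎

## References

Bonnans, J.F. and Shapiro, A. (2000), *Perturbation Analysis of Optimization Problems*. Springer, New York.

Cominetti, R. and Penot, J.-P. (1997), "Tangent sets of order one and two to the positive cones of some functional spaces", *Applied Mathematics and Optimization*, vol. 36, 291–312.

Danskin, J.M. (1967), *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer, New York.

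Ioffe, A. (1991), "Variational analysis of a composite function: A formula for the lower second order epi-derivative", *J. Math. Anal. Appl.*, vol. 160, 379–405.

Kawasaki, H. (1988a), "An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems", *Mathematical Programming*, vol. 41, 73–96.

Kawasaki, H. (1988b), "The upper and lower second order directional derivatives of a sup-type function", *Mathematical Programming*, vol. 41, 327–339.

Kawasaki, H. (1997), "First- and second-order directional derivatives of a max-type function induced from an inequality state constraint", *Bulletin of Informatics and Cybernetics*, vol. 29.

Páles, Zs. and Zeidan, V. (1994), "Nonsmooth optimum problems with constraints", *SIAM J. Control Optim.*, vol. 32, 1476–1502.
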